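# The Fixed-Error Identification Capacity of the Memoryless Classical-Quantum Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study message identification over a memoryless multiple access channel with $K$ classical senders, finite input alphabets and a finite dimensional quantum receiver. The errors of the first and second kind are bounded by $\lambda_1$ and $\lambda_2$, where $\lambda_1+\lambda_2<1$. Boche and Diadamo treated two senders, vanishing errors and a receiver restricted to one simultaneous measurement. We show that this restriction never changes the capacity region, for any $K$ and any such errors. If $\lambda_1+K\lambda_2<1$, the region equals the transmission capacity region. If $\lambda_2\le K^{-K}$, we give a single-letter formula in terms of a fractional packing number. The region can then be larger than the transmission region, and non-convex. Finally, when the number of senders is part of the input, membership in the region is undecidable at $\lambda_1=0$, $\lambda_2=1/q$ for every prime $q$, even for deterministic classical channels.

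## 1 Introduction

The receiver of a transmitted message has to name it. In identification, the receiver is handed a candidate and only has to say whether it was sent. Rejecting the right candidate is an error of the first kind, and accepting a wrong one is an error of the second kind.

Rudolf Ahlswede and Gunter Dueck showed that doubly exponentially many messages can be identified over a classical channel, at a rate equal to the transmission capacity [1]. Te Sun Han and Sergio Verdú proved that no higher rate is possible whenever $\lambda_1+\lambda_2<1$ [3]. With a quantum output, the tests for different candidates may be incompatible, so Peter Löber introduced simultaneous codes, in which one measurement answers every query [4]. Ahlswede and Andreas Winter proved that, for a classical-quantum channel with one sender, neither simultaneity nor the size of the errors affects the capacity [5].

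Less is known for several senders. Yossef Steinberg studied the classical multiple access channel at vanishing errors [6]. Yasutada Oohama reports a gap in that converse, pointed out by Masahito Hayashi, and proves an outer bound that does not depend on the errors [7]. Holger Boche and Stephen Diadamo found that, for two classical senders and a quantum receiver, the simultaneous identification region at vanishing errors is the transmission region [8]. Their converse applies a lemma of Steinberg to the outcome of the common measurement. It therefore does not cover incompatible tests, nor does it determine the region at fixed errors.

Here we ask what remains of the Ahlswede–Winter theorem for $K$ senders over a discrete memoryless channel. Its first half survives in full: simultaneous and unrestricted codes have the same region whenever $\lambda_1+\lambda_2<1$. Its second half holds for $\lambda_1+K\lambda_2<1$, and can fail from that line on. For $\lambda_2\le K^{-K}$, a rate tuple outside the transmission region is achievable exactly when
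$$\nu\ge(1-\lambda_1)/\lambda_2 ,$$
where $\nu$ is the fractional packing number of those sets of senders whose silence makes the remaining rates transmissible. At errors $(0,1/q)$, with $q$ prime and the number of senders unbounded, no algorithm decides achievability. None of our proofs uses Steinberg's lemma.

We first review message transmission. We then introduce an auxiliary outage region, in which a random subset of the senders is heard, and prove a blowing-up lemma. The main theorems are stated in Section 4, after the definitions for identification.

For achievability, we sharpen the tests of an outage scheme until their outcomes are almost certain, so that they can be measured one after another. We then add the tags of Ahlswede and Dueck. For the converse, we prove a resolvability lemma for the part of the output in which a given sender is not heard. The last two sections evaluate the outage region and prove undecidability.

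## 2 Review of Message Transmission

Throughout, $K\ge2$, $[K]=\{1,\dots,K\}$, the alphabets $\mathcal X_1,\dots,\mathcal X_K$ are finite, and $\mathcal X=\prod_k\mathcal X_k$. The Hilbert space $\mathcal H$ has finite dimension $d$, and $\mathcal S(\mathcal H)$ is its set of states. A *test* is an operator $0\le T\le\mathbb 1$. Logarithms are natural except in Section 8. For $R\in\mathbb R^K$, we write $R-\epsilon$ for $(R_k-\epsilon)_k$. In entropic quantities the channel output is called $Z$.

**Definition 2.1 (Channel).** A discrete memoryless classical-quantum multiple access channel is generated by a map $W:\mathcal X\to\mathcal S(\mathcal H)$. If sender $k$ inputs $x_k\in\mathcal X_k^n$, the output is
$$W^n(x)=\bigotimes_{i=1}^nW\big(x_1(i),\dots,x_K(i)\big).$$
All channels below are of this kind. Classical channels are those with commuting outputs.

**Definition 2.2 (Transmission capacity region).** A transmission code consists of $N_k$ codewords in $\mathcal X_k^n$ for each $k$ and a POVM indexed by $\prod_k[N_k]$. The region $C(W)$ consists of all $R\in\mathbb R_+^K$ such that, for all $\epsilon>0$ and all large $n$, some code has $N_k\ge e^{n(R_k-\epsilon)}$ and average error at most $\epsilon$.

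**Theorem 2.3 (Winter [9]).** *$C(W)$ is the closure of the set of $R\in\mathbb R_+^K$ with*
$$\sum_{k\in J}R_k\le I(X_J;Z|X_{J^c},U)\qquad\text{for all }J\subseteq[K],$$
*for some finite random variable $U$ and inputs $X_1,\dots,X_K$ that are independent given $U$.*

This is the usual time-sharing form of the convex hull in [9]. The two forms agree because the constraints define polymatroids.

**Lemma 2.4.** *Let $A$ be a finite random variable, and let the system $Z$ be in state $\sigma_a$ when $A=a$. Suppose that tests $T_a$ satisfy $\mathbb E\,T_A\le e^{-nr}\mathbb 1$, and put $p=\mathbb E\operatorname{tr}\sigma_AT_A$. Then $I(A;Z)\ge pnr-\log2$.*

*Proof.* The test $\sum_a|a\rangle\langle a|\otimes T_a$ accepts the joint state with probability $p$, and the product of its marginals with probability at most $e^{-nr}$. Apply monotonicity of relative entropy. ∎

## 3 Outage Capacity Region

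In this section the senders transmit random seeds, and we record whose seeds can be recognized at the output. The tests involved need not be compatible.

**Definition 3.1 ($(n,R)$-scheme).** For $R\in\mathbb R^K$, an $(n,R)$-scheme consists of independent finite random variables $A_1,\dots,A_K$, called seeds, words $x_k(a_k)\in\mathcal X_k^n$, and tests $T_{k,a_k}$ on $\mathcal H^{\otimes n}$ with
$$\mathbb E\,T_{k,A_k}\le e^{-nR_k}\mathbb 1\qquad\text{for all }k .$$
For $a=(a_1,\dots,a_K)$, let $\rho_a=W^n(x_1(a_1),\dots,x_K(a_K))$. The set of *detected* senders is
$$\Delta_\epsilon(a)=\{k:\operatorname{tr}\rho_aT_{k,a_k}\ge1-\epsilon\}.$$

**Definition 3.2 (Outage region).** The region $C_{\rm out}(W;\lambda_1,\lambda_2)$ consists of all $R\in\mathbb R_+^K$ such that, for all $\epsilon>0$ and all large $n$, there are an $(n,R-\epsilon)$-scheme and a weight $u(a)\in[0,1]$ with
$$\mathbb E\,u(A)\ge1-\lambda_1-\epsilon,\qquad\mathbb E\big[u(A)\,\mathbf 1\{k\notin\Delta_\epsilon(A)\}\big]\le\lambda_2+\epsilon\quad\text{for all }k.\tag{1}$$

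The weight will be the probability of accepting the right candidate. It suffices to check the definition for small $\epsilon$.

The next lemma turns a small detection probability into one close to $1$, at a small cost in rate. Quantum blowing-up goes back to Osborne and Winter [10]. The smoothing map below is that of Beigi, Datta and Rouzé [11], up to normalization. Beigi and Tomamichel also expand a product projection into local operators [12], using polynomial approximation where we use Jensen's inequality on the circle.

For a test $T$ on $\mathcal H^{\otimes n}$ and $0<s\le1$, put
$$\Psi_s(T)=\sum_{\Omega\subseteq[n]}s^{|\Omega|}\,\mathbb 1_\Omega\otimes\operatorname{tr}_\Omega T .$$
Let $T^{[s]}$ be the spectral projection of $\Psi_s(T)$ for the eigenvalues greater than $e^{-3ns}$.

**Lemma 3.3 (Blowing up).**

*(a) For every product state $\rho$, we have $\operatorname{tr}(\rho T)\cdot\operatorname{tr}\rho(\mathbb 1-T^{[s]})\le e^{-ns^2/\pi}$.*

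*(b) If $\mathbb E\,T_A\le e^{-nr}\mathbb 1$, then $\mathbb E\,T_A^{[s]}\le e^{-n(r-(d+3)s)}\mathbb 1$.*

*Proof.* The map $\Psi_s$ is linear and positive, $\Psi_s(\mathbb 1)=(1+sd)^n\mathbb 1$, and $T^{[s]}\le e^{3ns}\Psi_s(T)$. This gives (b).

For (a), let $|\phi\rangle=\bigotimes_i|\phi_i\rangle$ purify $\rho$. Write $\phi_i=|\phi_i\rangle\langle\phi_i|$, $\phi_\Omega=\bigotimes_{i\in\Omega}\phi_i$ and $Q=\mathbb 1-T^{[s]}$. Operators act as the identity on omitted factors. Consider the polynomial
$$f(z)=\langle\phi|\,Q\,\Big[\bigotimes_{i}\big(z\mathbb 1+(1-z)\phi_i\big)\Big]\,T\,|\phi\rangle .$$
Then $f(0)=\operatorname{tr}(\rho Q)\operatorname{tr}(\rho T)$. For $|z|=1$ the bracket is unitary, so $|f(z)|\le1$.

We also have
$$\phi_\Omega T\phi_\Omega=\phi_\Omega\otimes\operatorname{tr}_\Omega[(\rho_\Omega\otimes\mathbb 1)T]\le\mathbb 1_\Omega\otimes\operatorname{tr}_\Omega T .$$
On the arc $|z|=1$, $|\arg z|\le s$, it holds that $|1-z|\le s$. Expanding the bracket and using Cauchy–Schwarz twice gives, on this arc,
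$$|f(z)|\le\sum_\Omega s^{|\Omega|}\langle\phi|Q\phi_\Omega T\phi_\Omega Q|\phi\rangle^{1/2}\le(1+s)^{n/2}\big(\operatorname{tr}\rho\,Q\Psi_s(T)Q\big)^{1/2}\le e^{-ns}.$$
The arc has normalized length $s/\pi$. Since $\log|f|$ is subharmonic, $f(0)\le e^{-ns^2/\pi}$. ∎

## 4 Message Identification

We now define identification codes, following [8], and state the results.

**Definition 4.1 (ID-code).** An $(n,M_1,\dots,M_K)$-ID-code consists of distributions $P_{k,j}$ on $\mathcal X_k^n$, for $j\in[M_k]$, and tests $I_m$ on $\mathcal H^{\otimes n}$, for $m\in\prod_k[M_k]$. With $\sigma_m=\sum_x\prod_kP_{k,m_k}(x_k)\,W^n(x)$, its errors are
$$e_1=\max_m\big(1-\operatorname{tr}\sigma_mI_m\big),\qquad e_2=\max_{m\ne m'}\operatorname{tr}\sigma_mI_{m'} .$$

**Definition 4.2 (Simultaneous ID-code).** The code is simultaneous if there are finite sets $\mathcal O_k$, a POVM $(E_o)$ indexed by $\prod_k\mathcal O_k$, and subsets $\mathcal O_{k,j}\subseteq\mathcal O_k$ such that
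$$I_m=\sum_{o\in\mathcal O_{1,m_1}\times\dots\times\mathcal O_{K,m_K}}E_o .$$

**Definition 4.3 (ID capacity regions).** The region $C_{\rm id}(W;\lambda_1,\lambda_2)$ consists of all $R\in\mathbb R_+^K$ such that, for all $\epsilon>0$ and all large $n$, some ID-code has
$$M_k\ge\big\lfloor\exp\big(e^{n(R_k-\epsilon)}\big)\big\rfloor,\qquad e_1\le\lambda_1+\epsilon,\qquad e_2\le\lambda_2+\epsilon .$$
Allowing only simultaneous codes gives $C^{\rm sim}_{\rm id}(W;\lambda_1,\lambda_2)$.

The rounding lets a sender of rate zero have a single message. Apart from this convention, [8] concerns $C^{\rm sim}_{\rm id}(W;0,0)$ for $K=2$. From now on, $\lambda_1,\lambda_2\ge0$ and $\lambda_1+\lambda_2<1$.

**Definition 4.4 (Packing number).** Let $R^S$ agree with $R$ on $S\subseteq[K]$ and vanish elsewhere. Call $S$ *feasible* if $R^S\in C(W)$. Define
$$\nu(R)=\sup\Big\{\sum_{S\text{ feasible}}w_S\ :\ w_S\ge0,\ \sum_{S\text{ feasible},\,k\notin S}w_S\le1\text{ for all }k\Big\}.$$

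**Remark 4.5.** This is the fractional packing number of the complements of the feasible sets. If $R\in C(W)$, then $\nu(R)=\infty$. Otherwise $1\le\nu(R)\le K$: the empty set is feasible, and the upper bound follows by summing the $K$ constraints.

**Theorem 4.6.** *For every channel $W$ and all $\lambda_1+\lambda_2<1$,*
$$C^{\rm sim}_{\rm id}(W;\lambda_1,\lambda_2)=C_{\rm id}(W;\lambda_1,\lambda_2)=C_{\rm out}(W;\lambda_1,\lambda_2).$$

**Theorem 4.7.** *For every channel $W$ the following hold.*

*(a) If $R\notin C(W)$, there are $\delta,\gamma>0$ such that, for large $n$, every ID-code with $M_k\ge\lfloor\exp(e^{n(R_k-\delta)})\rfloor$ for all $k$ satisfies*
$$e_1+\nu(R)\,e_2\ge1-e^{-\gamma n}.$$

*(b) If $\lambda_1+K\lambda_2<1$, then $C_{\rm id}(W;\lambda_1,\lambda_2)=C(W)$.*

*(c) If $\lambda_2\le K^{-K}$ and $\lambda_1+\lambda_2<1$, then*
$$C_{\rm id}(W;\lambda_1,\lambda_2)=C(W)\cup\{R\in\mathbb R_+^K\setminus C(W):\ \lambda_1+\nu(R)\lambda_2\ge1\}.$$

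**Corollary 4.8.** *Let $K=2$, and let $C_k$ be the largest rate of sender $k$ in $C(W)$. If $\lambda_1+2\lambda_2\ge1$ and $3/4\le\lambda_1+\lambda_2<1$, then $C_{\rm id}(W;\lambda_1,\lambda_2)=[0,C_1]\times[0,C_2]$.*

**Example 4.9.** Let $W$ output the sum of $K$ bits modulo $2$, so that $C(W)=\{R:\sum_kR_k\le\log2\}$, and let $\lambda_2\le K^{-K}$. If the feasible sets are those of size at most $j<K$, then $\nu=K/(K-j)$. The largest rate that all senders can have at once is therefore
$$\frac{\log2}{\lceil K(1-\lambda_1-\lambda_2)/(1-\lambda_1)\rceil}.$$
This is a staircase whose first jump is at $\lambda_1+K\lambda_2=1$.

For $K=3$ and $3/2<(1-\lambda_1)/\lambda_2\le2$, the three permutations of $(\log2,\log2,0)$ have $\nu=2$ and are achievable. Their average has $\nu=3/2$ and is not. So the region need not be convex.

**Theorem 4.10.** *Fix a prime $q$. No algorithm decides, given a deterministic classical channel $W$ with any number of senders and a tuple $R$ of integer rates in bits, whether $R\in C_{\rm id}(W;0,1/q)$.*

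For a fixed number of senders, we do not obtain a general single-letter formula outside the ranges of Theorem 4.7 and Corollary 4.8.

## 5 Proof of Achievability

**Theorem 5.1.** $C_{\rm out}(W;\lambda_1,\lambda_2)\subseteq C^{\rm sim}_{\rm id}(W;\lambda_1,\lambda_2)$.

An attempt to decode a sender who is only partly heard could destroy the information about the others. We first remove this intermediate case, and then measure sequentially.

**Lemma 5.2 (Gao [13]).** *For a state $\rho$ and projections $\Pi_1,\dots,\Pi_N$,*
$$\operatorname{tr}(\Pi_N\cdots\Pi_1\rho\,\Pi_1\cdots\Pi_N)\ge1-4\sum_i\operatorname{tr}\rho(\mathbb 1-\Pi_i).$$

Fix $R\in\mathbb R_+^K$ and let $\mathcal K=\{k:R_k>0\}$. Let $0<\epsilon<1/2$ satisfy $4\epsilon<R_k$ for all $k\in\mathcal K$. Put $N_k=\lceil e^{n(R_k-3\epsilon)}\rceil$ for $k\in\mathcal K$, and $N_k=n$ otherwise.

**Lemma 5.3 (Decoding with erasures).** *For all large $n$ and every $(n,R-\epsilon)$-scheme, there are sets $S(a)\supseteq\Delta_\epsilon(a)\cup\mathcal K^c$, lists of seed values $a_k(1),\dots,a_k(N_k)$, and a POVM with outcomes in $\prod_{k\in\mathcal K}([N_k]\cup\{*\})$ with the following properties. Let the indices $i_k\in[N_k]$ be independent and uniform, and write $a(i)=(a_k(i_k))_k$.*

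*(i) The laws of $S(a(i))$ and $S(A)$ are at $\ell_1$-distance at most $\epsilon$.*

*(ii) With probability at least $1-24K\epsilon$, measuring $\rho_{a(i)}$ gives $i_k$ for every $k\in\mathcal K\cap S(a(i))$ and $*$ for every other $k\in\mathcal K$.*

*Proof.* Put $\ell=\lceil1/\epsilon\rceil$, $s=\epsilon/((d+3)\ell)$ and $\eta=e^{-ns^2/(2\pi)}$. Take $n$ so large that $\eta\le\epsilon$.

Fix $k\in\mathcal K$. Define $T^{(0)}_{a_k}=T_{k,a_k}$ and $T^{(j+1)}_{a_k}=(T^{(j)}_{a_k})^{[s]}$, and let
$$G_j=\{a:\operatorname{tr}\rho_aT^{(j)}_{a_k}\ge\eta\}.$$
By Lemma 3.3(a), $\operatorname{tr}\rho_aT^{(j+1)}_{a_k}\ge1-\eta$ on $G_j$. Hence $G_0\subseteq\dots\subseteq G_\ell$, and some $j<\ell$ has $\Pr(A\in G_{j+1}\setminus G_j)\le\epsilon$.

For this $j$, put $\Pi_{k,a_k}=T^{(j+1)}_{a_k}$, and let $k\in S(a)$ mean that $a\in G_j$. Senders outside $\mathcal K$ always belong to $S(a)$. Then $S(a)\supseteq\Delta_\epsilon(a)$, and Lemma 3.3(b) gives
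$$\mathbb E\,\Pi_{k,A_k}\le e^{-n(R_k-2\epsilon)}\mathbb 1.\tag{2}$$
The projection $\Pi_{k,a_k}$ accepts $\rho_a$ with probability at least $1-\eta$ on $G_j$, and less than $\eta$ outside $G_{j+1}$. On average over $A$, its outcome thus differs from $\mathbf 1\{k\in S(A)\}$ with probability at most $2\epsilon$.

Draw all list entries independently, with $a_k(l)$ distributed as $A_k$. The receiver measures all projections $\Pi_{k,a_k(l)}$, $k\in\mathcal K$, in a fixed order. For each $k$ it reports the first accepted $l$, or $*$ if there is none.

The outcome in (ii) occurs if exactly the projections $\Pi_{k,a_k(i_k)}$ with $k\in S(a(i))$ accept. For $l\ne i_k$, the entry $a_k(l)$ is independent of $a(i)$. By Lemma 5.2 and (2), the expected failure probability is at most
$$4\sum_{k\in\mathcal K}\big(2\epsilon+N_ke^{-n(R_k-2\epsilon)}\big)\le12K\epsilon$$
for large $n$. So the lists satisfy (ii) with probability at least $1/2$.

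For a fixed set $S$, the fraction of tuples $i$ with $S(a(i))=S$ has mean $\Pr(S(A)=S)$. Its variance is at most $\sum_k1/N_k$, because tuples that differ in every coordinate give independent terms. By Chebyshev's inequality, (i) holds with probability tending to $1$. Some choice of lists therefore satisfies both conditions. ∎

*Proof of Theorem 5.1.* Let $R\in C_{\rm out}(W;\lambda_1,\lambda_2)$. Take $\epsilon$ as above with $2\epsilon<1-\lambda_1-\lambda_2$, take a scheme and a weight satisfying (1), and apply Lemma 5.3. Let $\pi_S=\Pr(S(A)=S)$ and $t_S=\mathbb E[u(A)\mid S(A)=S]$, with $t_S=0$ if $\pi_S=0$. Then
$$\sum_S\pi_St_S\ge1-\lambda_1-\epsilon,\qquad\sum_{S\not\ni k}\pi_St_S\le\lambda_2+\epsilon.\tag{3}$$

We attach tags as in [2]. Let $v=\lceil2/\epsilon\rceil$ and $k\in\mathcal K$. By Hoeffding's inequality, a random function $[N_k]\to[v]$ agrees with a given one at more than $\epsilon N_k$ points with probability at most $e^{-\epsilon^2N_k/2}$. A maximal family $h_{k,1},\dots,h_{k,M_k}$ of functions that pairwise agree at no more than $\epsilon N_k$ points thus has $M_k\ge e^{\epsilon^2N_k/2}$. For $k\notin\mathcal K$, put $M_k=1$.

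Every $k\in\mathcal K$ influences the output. Otherwise $\rho_a$ would not depend on $a_k$, and $\Pr(k\in\Delta_\epsilon(A))\le2e^{-n(R_k-\epsilon)}$. But by (1) this probability is at least $1-\lambda_1-\lambda_2-2\epsilon>0$. So two letters of $\mathcal X$ that differ only in coordinate $k$ have different output states. By repeating these letters in separate time slots, all senders in $\mathcal K$ can transmit one tag each with maximal error at most $\epsilon$. The number of channel uses needed does not depend on $n$.

To send $m_k$, sender $k$ picks $i_k$ uniformly and inputs $x_k(a_k(i_k))$. If $k\in\mathcal K$, it then transmits the tag $h_{k,m_k}(i_k)$. The receiver applies the POVM of Lemma 5.3 and decodes the tags. It sets $o_k=*$ if $k\notin\mathcal K$ or if the POVM gave $*$ for $k$. Otherwise $o_k$ is the pair of decoded index and tag. Let $\hat S$ consist of $\mathcal K^c$ and all $k$ with $o_k\ne*$. With probability $1-t_{\hat S}$, the receiver replaces every $o_k$ by a rejection symbol.

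This procedure is a single POVM. Together with the sets
$$\mathcal O_{k,j}=\{*\}\cup\{(l,h_{k,j}(l)):l\in[N_k]\}\quad(k\in\mathcal K),\qquad\mathcal O_{k,1}=\{*\}\quad(k\notin\mathcal K),$$
it defines a simultaneous ID-code.

The first block does not depend on the messages. So, for every $m$, the outcome is as in Lemma 5.3(ii) and all tags are correct, except with probability $(24K+1)\epsilon$. In that case $\hat S=S(a(i))$, and $m$ is accepted unless the receiver rejects. By (3) and Lemma 5.3(i),
$$e_1\le\lambda_1+(24K+3)\epsilon .$$

If $m'\ne m$, choose $k$ with $m'_k\ne m_k$. When decoding is correct, $m'$ can be accepted only in two ways. Either $k\notin\hat S$ and the receiver does not reject, or $h_{k,m_k}(i_k)=h_{k,m'_k}(i_k)$. Hence
$$e_2\le\lambda_2+(24K+4)\epsilon .$$
Since $\log M_k\ge\frac12\epsilon^2e^{n(R_k-3\epsilon)}$ for $k\in\mathcal K$, and $\epsilon$ is arbitrarily small, the theorem follows. ∎

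## 6 Proof of Converse

We single out one sender, with input $x$, and treat the inputs $y$ of the others as noise, as in [6, 8]. Approximating an output by sampling is the resolvability method of [3]. Approximating only a part of it is used classically in [6, 14]. Here the relevant part depends on the message. We therefore use two samples: the first selects the part, and the second approximates it.

**Notation 6.1.** Let $\mathcal F$ be a finite set, let $Q$ be a distribution on another finite set, and let $\rho_{xy}$, $x\in\mathcal F$, be states on a finite dimensional space. Put $V_x=\sum_yQ(y)\rho_{xy}$, and let $\mu$ be the maximally mixed state. For an integer $L\ge1$ and a list $c\in\mathcal F^{L-1}$, define
$$G_c=\mu+\sum_lV_{c_l},\qquad D^c_x=(G_c+V_x)^{-1/2}\,V_x\,(G_c+V_x)^{-1/2}.$$
For a distribution $P$ on $\mathcal F$, let $D^P_x$ be the average of $D^c_x$ over $c\sim P^{\otimes(L-1)}$.

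These are tests of square-root measurement type. The $L$ tests obtained by comparing each entry of $(x,c)$ with the remaining entries sum to at most $\mathbb 1$. By exchangeability,
$$\sum_xP(x)D_x^P\le\mathbb 1/L.\tag{4}$$

**Lemma 6.2 (Partial resolvability).** *Let $P_1,\dots,P_M$ be distributions on $\mathcal F$, with outputs $\sigma_j=\sum_xP_j(x)V_x$. Let $\lambda\ge0$, and let $I_1,\dots,I_M$ be tests with $\operatorname{tr}\sigma_{j'}I_j\le\lambda$ for $j\ne j'$. For $0<\eta<1$ put*
$$b_j=\sum_{x,y}P_j(x)Q(y)\,\mathbf 1\{\operatorname{tr}\rho_{xy}D_x^{P_j}\le\eta^3\}\operatorname{tr}\rho_{xy}I_j .$$
*Then*
$$\frac1M\sum_j(b_j-\lambda)_+\le7\eta+\frac{|\mathcal F|^{2L}}M .$$

*Proof.* For a list $c$, define
$$\omega_x^c=\sum_yQ(y)\,\mathbf 1\{\operatorname{tr}\rho_{xy}D_x^c\le\eta^2\}\,\rho_{xy},\qquad\bar\omega_j^c=\sum_xP_j(x)\,\omega_x^c .$$
Then $0\le\omega^c_x\le V_x$, $\bar\omega_j^c\le\sigma_j$ and $\operatorname{tr}\omega_x^cD_x^c\le\eta^2$.

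Let $c\sim P_j^{\otimes(L-1)}$. By Markov's inequality, a pair $(x,y)$ counted in $b_j$ is left out of $\omega^c_x$ with probability at most $\eta$. Hence
$$b_j\le\mathbb E_c\operatorname{tr}\bar\omega_j^cI_j+\eta.\tag{5}$$

Now fix $c$ and draw a second sample $x_1,\dots,x_L$ independently from $P_j$. Write $\omega_l=\omega^c_{x_l}$ and $\hat\omega=\frac1L\sum_l\omega_l$. The operator $G=G_c+\sum_lV_{x_l}$ has trace $2L$. For Hermitian $Y$, Hölder's inequality gives
$$\|Y\|_1^2\le\operatorname{tr}G\cdot\operatorname{tr}\big(YG^{-1/2}YG^{-1/2}\big).$$
Operator monotonicity gives $G^{-1/2}\le(G_c+V_{x_l})^{-1/2}$. Together with $\omega_l\le V_{x_l}$, this yields
$$\operatorname{tr}\big(\omega_lG^{-1/2}\omega_lG^{-1/2}\big)\le\operatorname{tr}\omega_lD^c_{x_l}\le\eta^2 .$$
Take $Y=\sum_l\xi_l\omega_l$ with independent uniform signs $\xi_l$. The cross terms average to zero, so $\mathbb E\|Y\|_1^2\le2L^2\eta^2$. By symmetrization,
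$$\mathbb E\|\hat\omega-\bar\omega_j^c\|_1\le\frac2L\,\mathbb E\|Y\|_1\le3\eta.\tag{6}$$

Finally let $J$ be uniform on $[M]$, and draw both samples from $P_J$. Let $J'$ be a conditionally independent copy of $J$ given the samples. There are at most $|\mathcal F|^{2L}$ values of the samples, and each has joint probability at most $1/M$ with any value of $J$. So $\Pr(J=J')\le|\mathcal F|^{2L}/M$.

If $J\ne J'$, then $\operatorname{tr}\bar\omega^c_{J'}I_J\le\lambda$, and therefore
$$\operatorname{tr}\bar\omega_J^cI_J\le\lambda+\|\bar\omega^c_J-\hat\omega\|_1+\|\hat\omega-\bar\omega^c_{J'}\|_1 .$$
The operator $\hat\omega$ depends only on the samples, and $J'$ has the same joint law with the samples as $J$. Thus (6) bounds the mean of both norms, and
$$\mathbb E\big(\operatorname{tr}\bar\omega_J^cI_J-\lambda\big)_+\le6\eta+|\mathcal F|^{2L}/M .$$
Combining this with (5) and the convexity of $(\cdot)_+$ proves the lemma. ∎

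**Theorem 6.3.** *Let $R\in\mathbb R_+^K$, and let $0<\epsilon<1$ be smaller than every positive $R_k$. There is $\gamma>0$ such that the following holds for all large $n$, with $\eta=e^{-\gamma n}$. Every ID-code with $M_k\ge\lfloor\exp(e^{n(R_k-\epsilon/3)})\rfloor$ for all $k$ yields an $(n,R-\epsilon)$-scheme and a weight $u$ with*
$$\mathbb E\,u(A)\ge1-e_1,\qquad\mathbb E\big[u(A)\mathbf 1\{k\notin\Delta_\eta(A)\}\big]\le e_2+8K\eta\quad\text{for all }k.\tag{7}$$
*In particular, $C_{\rm id}(W;\lambda_1,\lambda_2)\subseteq C_{\rm out}(W;\lambda_1,\lambda_2)$.*

*Proof.* Put $s=\epsilon/(3(d+3))$ and $\gamma=s^2/(4\pi)$. Let $R_k>0$, and fix the messages of the other senders. Apply Lemma 6.2 with $\mathcal F=\mathcal X_k^n$, with $Q$ the joint input distribution of the other senders, and with
$$\rho_{xy}=W^n(x,y),\qquad L=\lceil e^{n(R_k-2\epsilon/3)}\rceil,\qquad\lambda=e_2 .$$
This defines a number $b_k(m)$ and tests $D_{k,m,x}$ for every message tuple $m$. The term $|\mathcal X_k|^{2nL}/M_k$ is doubly exponentially small, and so is at most $\eta$ for large $n$.

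The average over all $m$ of $\sum_{k:R_k>0}(b_k(m)-e_2)_+$ is therefore at most $8K\eta$. Fix one $m$ with $b_k(m)\le e_2+8K\eta$ for all these $k$.

Let the seed $A_k$ be the input word itself, with law $P_{k,m_k}$. Put $u(a)=\operatorname{tr}\rho_aI_m$, so that $\mathbb Eu(A)\ge1-e_1$. Take $T_{k,x}=(D_{k,m,x})^{[s]}$ if $R_k>0$, and $T_{k,x}=\mathbb 1$ otherwise. By (4) and Lemma 3.3(b), this is an $(n,R-\epsilon)$-scheme.

Senders of rate zero are always detected. For the others, suppose that $\operatorname{tr}\rho_aD_{k,m,a_k}>\eta^3$. Since $e^{-ns^2/\pi}=\eta^4$, Lemma 3.3(a) gives $k\in\Delta_\eta(a)$. The second expectation in (7) is thus at most $b_k(m)$. ∎

## 7 Equality of Capacity Regions

In this section we compare the outage region with the single-letter region $C(W)$. The first lemma shows that an infeasible set of senders is almost never detected. It uses the wringing method of Dueck and Ahlswede [15, 16], which Ahlswede and Ning Cai applied to quantum multiple access channels [17].

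**Lemma 7.1.** *If $R^S\notin C(W)$, then for all sufficiently small $\epsilon>0$ and all large $n$, every $(n,R-\epsilon)$-scheme satisfies $\Pr(S\subseteq\Delta_\epsilon(A))\le e^{-n\epsilon}$.*

*Proof.* If the claim holds for one $\epsilon$, it holds for all smaller ones. So if it fails, there is a sequence of schemes with $\epsilon\to0$ and $n\to\infty$ in which $F=\{S\subseteq\Delta_\epsilon(A)\}$ has probability greater than $e^{-n\epsilon}$. All entropies below refer to the law conditioned on $F$.

This law has relative entropy at most $n\epsilon$ from the original product law. Hence the total correlation satisfies
$$\sum_kH(A_k)-H(A)\le n\epsilon.\tag{8}$$
Conditioning multiplies the law of $A_k$ by at most $e^{n\epsilon}$. Lemma 2.4 with $r=R_k-2\epsilon$ therefore gives $I(A_k;Z^n)\ge nR_k-o(n)$ for $k\in S$.

Let $X_k=x_k(A_k)$ and $J\subseteq S$. By (8), $H(A_J|A_{J^c})\ge\sum_{k\in J}H(A_k)-n\epsilon$. By strong subadditivity, $H(A_J|A_{J^c},Z^n)\le\sum_{k\in J}H(A_k|Z^n)$. Thus
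$$n\sum_{k\in J}R_k-o(n)\le I(A_J;Z^n|A_{J^c})\le H(Z^n|X_{J^c})-H(Z^n|X).\tag{9}$$

Let $\ell=\lceil n\sqrt\epsilon\,\rceil$, and let $i_1,\dots,i_\ell$ be independent uniform positions in $[n]$. Let $U_t$ consist of $i_1,\dots,i_t$ and the letters $X(i_1),\dots,X(i_t)\in\mathcal X$. Put
$$\tau_t=\sum_kH\big(X_k(i_{t+1})\,\big|\,U_t,i_{t+1}\big)-H\big(X(i_{t+1})\,\big|\,U_t,i_{t+1}\big).$$
By the chain rule, $\sum_{t<\ell}\tau_t$ is at most the average total correlation of the $K$ words $(X_k(i_1),\dots,X_k(i_\ell))$. For fixed positions, the $k$-th word is a function of $A_k$, so (8) bounds this by $n\epsilon$. Hence some $t<\ell$ has $\tau_t\le\sqrt\epsilon$.

Put $U=(U_t,i_{t+1})$, and let $X^*,Z^*$ be the input and output at position $i_{t+1}$. Conditioning on $U_t$ lowers an entropy by at most $t\log|\mathcal X|=o(n)$. Therefore
$$H(Z^n|X_{J^c})\le nH(Z^*|X^*_{J^c},U)+o(n),\qquad H(Z^n|X)=nH(Z^*|X^*,U).$$
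With (9), this gives
$$\sum_{k\in J}R_k\le I(X^*_J;Z^*|X^*_{J^c},U)+o(1)\qquad\text{for all }J\subseteq S.\tag{10}$$

By Pinsker's inequality, the law of $X^*$ given $U$ is on average within $O(\epsilon^{1/4})$ of the product of its marginals. The mutual informations are bounded and uniformly continuous on the simplex over $\mathcal X$. So (10) also holds for inputs that are independent given $U$, with an error $\theta\to0$.

The bounds in Theorem 2.3 increase with $J$. Hence the tuple with entries $(R_k-\theta)_+$ on $S$, and $0$ elsewhere, lies in $C(W)$. Since $C(W)$ is closed, $R^S\in C(W)$, a contradiction. ∎

In the other direction, the senders guess independently which of them should speak, as in the ALOHA protocol [18].

**Lemma 7.2.** *Let $S_1,\dots,S_K$ be feasible for $R$, and let $0<\epsilon<1$. For large $n$ there is an $(n,R-\epsilon)$-scheme with disjoint events $F_1,\dots,F_K$, each of probability $K^{-K}$, such that $\Pr(k\notin\Delta_\epsilon(A)\mid F_j)\le\epsilon$ for $k\in S_j$. Moreover, $C(W)\subseteq C_{\rm out}(W;0,0)$.*

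*Proof.* For each $j$, take a transmission code with rates at least $R^{S_j}-\epsilon$ and average error at most $\epsilon^2$. The seed of sender $k$ is a uniform $j_k\in[K]$ together with a uniform message of code $j_k$, and the sender inputs the corresponding codeword.

If $k\in S_{j_k}$, the test is the element for this message in the $k$-th marginal of the POVM of code $j_k$. Otherwise the test is $0$. A marginal POVM sums to $\mathbb 1$, so this is an $(n,R-\epsilon)$-scheme. Let $F_j$ be the event that all senders choose $j$. The bound on non-detection is Markov's inequality.

For $R\in C(W)$, use a single code in the same way and take $u=1$. ∎

We can now prove the main theorems.

*Proof of Theorem 4.6.* Theorems 5.1 and 6.3 give
$$C_{\rm out}\subseteq C^{\rm sim}_{\rm id}\subseteq C_{\rm id}\subseteq C_{\rm out}.\qquad∎$$

*Proof of Theorem 4.7.* (a) Take $\epsilon$ small enough for Theorem 6.3, and for Lemma 7.1 with every infeasible $S$. Put $\delta=\epsilon/3$. For the scheme of Theorem 6.3, define
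$$w_S=\mathbb E\big[u(A)\mathbf 1\{\Delta_\eta(A)=S\}\big].$$
For large $n$ we have $\eta\le\epsilon$, so $w_S\le e^{-n\epsilon}$ for infeasible $S$. By (7), $\sum_Sw_S\ge1-e_1$, and $\sum_{S\not\ni k}w_S\le e_2+8K\eta$ for all $k$. The definition of $\nu$ now gives
$$1-e_1\le\nu(R)(e_2+8K\eta)+2^Ke^{-n\epsilon}.$$
Since $\nu(R)\le K$ and $\eta$ is exponentially small, (a) follows.

(b) By (a), an achievable $R\notin C(W)$ satisfies $1\le\lambda_1+\nu(R)\lambda_2\le\lambda_1+K\lambda_2$, which is excluded. The reverse inclusion follows from Lemma 7.2 and Theorem 4.6.

(c) The inclusion $\subseteq$ follows from (a), and $C(W)$ is achievable as in (b). Let $R\notin C(W)$ with $\lambda_1+\nu(R)\lambda_2\ge1$. The linear program for $\nu(R)$ is bounded and has $K$ constraints besides nonnegativity. So it has an optimal solution with at most $K$ nonzero entries. Write it as weights $w_1,\dots,w_K$ on feasible sets $S_1,\dots,S_K$, padding with zero weights. Each $S_j$ omits a sender, so $w_j\le1$.

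In the scheme of Lemma 7.2, put $u=K^K\lambda_2w_j\le1$ on $F_j$, and $u=0$ elsewhere. Then
$$\mathbb Eu=\lambda_2\nu(R)\ge1-\lambda_1,\qquad\mathbb E\big[u\mathbf 1\{k\notin\Delta_\epsilon\}\big]\le\lambda_2\sum_{j:k\notin S_j}w_j+\epsilon\le\lambda_2+\epsilon .$$
Thus $R\in C_{\rm out}=C_{\rm id}$. ∎

*Proof of Corollary 4.8.* If $R_k>C_k$, then no feasible set contains $k$. So $\nu(R)=1$, and $R$ is not achievable by Theorem 4.7(a).

If $R$ lies in the rectangle, apply Lemma 7.2 with $S_j=\{j\}$. Let $w=\min\{\lambda_2,1/4\}$ and $w_0=\min\{\lambda_2-w,1/2\}$. Put $u=4w$ on $F_1\cup F_2$, and $u=2w_0$ elsewhere. Then
$$\mathbb Eu=2w+w_0=\min\{2\lambda_2,\ \lambda_2+1/4,\ 1\}\ge1-\lambda_1 ,$$
and the second expectation in (1) is at most $w+w_0+\epsilon\le\lambda_2+\epsilon$. ∎

## 8 Proof of Undecidability

In this section rates and entropies are measured in bits. Channels are deterministic and classical, so every $\rho_a$ is a basis state $|z\rangle\langle z|$.

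A function $h$ on the subsets of a finite set $G$ is *entropic* if $h(\alpha)=H(U_\alpha)$ for some finite random variables $(U_g)_{g\in G}$. Limits of entropic functions are called *almost entropic*, and they form a closed convex cone [19]. Chan and Grant encoded this cone in network coding problems [20]. We encode it in an outage region.

**Theorem 8.1 (Yashfe [21, Theorem 1]).** *No algorithm decides, given a finite set $G$ and an integer-valued function $h$ on its subsets, whether $h$ is almost entropic.*

**Lemma 8.2.** *In an $(n,R-\epsilon)$-scheme, let $F$ be an event such that, for every fixed value of the seeds other than $A_k$, the output takes at most $2^{n(R_k-2\epsilon)}$ values on $F$. Then $\Pr(F,\ k\in\Delta_\epsilon(A))\le2^{-n\epsilon}/(1-\epsilon)$.*

*Proof.* Fix the other seeds. Summing over the possible outputs $z$ gives
$$\mathbb E\big[\mathbf 1_F\operatorname{tr}\rho_AT_{k,A_k}\big]\le\sum_z\langle z|\,\mathbb ET_{k,A_k}\,|z\rangle\le2^{-n\epsilon}.$$
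Now apply Markov's inequality. ∎

*Proof of Theorem 4.10.* Given $h$, we construct $W$ and $R$ such that $R\in C_{\rm out}(W;0,1/q)$ if and only if $h$ is almost entropic. Theorems 4.6 and 8.1 then give the result. We may assume that $G\ne\emptyset$, $h(\emptyset)=0$ and $h$ is monotone, since the other cases are decided at once.

**The channel.** Put $b=h(G)+1$ and $B=b|G|$. A *probe* is a pair $p=(\alpha,\beta)$ with $\alpha\subseteq\beta\subseteq G$. Let $c_p=h(\beta)-h(\alpha)$.

Choose $\kappa$ with $q^{\kappa-1}\ge3^{|G|}$, and call the points of $\mathbb F_q^\kappa$ *settings*. Give the probes distinct settings $v_p$, and choose affine hyperplanes $\Lambda_p$ with $v_p\notin\Lambda_p$. The senders are as follows.

| Sender | Input letter | Rate |
|---|---|---|
| the selector | a setting $v$ | $0$ |
| a guard for each affine hyperplane $\Lambda$ | a bit | $1$ |
| the source | $U=(U_g)_{g\in G}$, with $U_g\in\mathbb F_2^b$ | $h(G)$ |
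| each probe $p$ | $X_p\in\mathbb F_2^B$ | $B-c_p\ge1$ |

We view $U_\beta$ as an element of $\mathbb F_2^B$ by padding with zeros. The output letter shows:

- the setting $v$;
- the bit of every guard $\Lambda$ with $v\notin\Lambda$;
- the input $X_p$ of every probe with $v\notin\Lambda_p\cup\{v_p\}$;
- the pair $(U_\alpha,\ X_p+U_\beta)$ if $v=v_p$ for some $p=(\alpha,\beta)$, and all of $U$ otherwise.

From here on, $U_g$ and $X_p$ denote input words of length $n$.

**Almost entropic functions give achievable rates.** Let $0<\epsilon<1$, and choose random variables whose joint entropies are within $\epsilon/4$ of $h$. Let $\mathcal A$ be the type class of an $n$-type approaching their law. For large $n$, its projections satisfy $|\frac1n\log|\mathcal A_\alpha|-h(\alpha)|\le\epsilon/2$. By permutation symmetry, all fibres of $\mathcal A_\beta\to\mathcal A_\alpha$ have the same size, which is at most $2^{n(c_p+\epsilon)}$. Identify each $\mathcal A_{\{g\}}$ with a subset of $(\mathbb F_2^b)^n$.

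The source picks $U$ uniformly from $\mathcal A$. The guards and probes pick uniform words. The selector repeats one uniform setting $n$ times, and its test is $\mathbb 1$.

All other tests accept only outputs with a constant setting. When a sender's word is shown in full, its test compares that word with the seed. In setting $v_p$, probe $p$ accepts the seed $x$ if the shown sum minus $x$ lies in the fibre over the shown $U_\alpha$. In all other cases the tests reject.

Each output is accepted for at most $2^{n(c_p+\epsilon)}$ seeds of probe $p$, and for at most one seed of a guard or of the source. So this is an $(n,R-\epsilon)$-scheme. Every sender is undetected with probability at most $1/q$, and (1) holds with $u=1$.

**Achievable rates give almost entropic functions.** Take a sequence of schemes satisfying (1), with $\epsilon\to0$ and $n\epsilon\to\infty$. Since $\lambda_1=0$, every sender is undetected with probability at most $1/q+o(1)$.

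Let $f$ be the empirical distribution of the selector's word. Lemma 8.2, applied to guard $\Lambda$, gives
$$\Pr\big(f(\Lambda)\ge2\epsilon\big)\le1/q+o(1).$$
In each class of $q$ parallel hyperplanes, at least one has $f(\Lambda)\ge2\epsilon$. So, with probability $1-o(1)$, exactly one in each class does. Considering the coordinate hyperplanes, we see that with probability $1-o(1)$ one of the disjoint events
$$F_v=\{f(v)\ge1-2q\kappa\epsilon\}$$
occurs. It also follows that $\sum_{v\in\Lambda}\Pr(F_v)\to1/q$ for every $\Lambda$. By Fourier inversion, $\Pr(F_v)\to q^{-\kappa}$ for every $v$.

On $F_v$ with $v\in\Lambda_p$, probe $p$ affects only $o(n)$ output letters. By Lemma 8.2, it is then undetected with probability $1-o(1)$. These events have total probability $1/q+o(1)$, which is all that the probe is allowed. Hence
$$\Pr\big(p\notin\Delta_\epsilon(A)\mid F_{v_p}\big)=o(1).\tag{11}$$

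Call a source word *heavy* if its probability exceeds $2^{-n(h(G)-2\epsilon)}$. There are at most $2^{n(h(G)-2\epsilon)}$ heavy words. By Lemma 8.2, the event $F$ that $U$ is not heavy has probability at least $1-1/q-o(1)\ge1/3$. From now on $U$ has its law conditioned on $F$, so
$$H(U)\ge nh(G)-o(n).\tag{12}$$

Fix $p=(\alpha,\beta)$ and condition on $F_{v_p}$ as well. The seeds remain independent, and this does not change the laws of $U$ and $A_p$. By (11) and Lemma 2.4,
$$I(A_p;Z^n)\ge n(B-c_p)-o(n).$$
The output differs from the output for the constant setting $v_p$ in $o(n)$ positions, which are determined by the selector. The selector, the guards and the other probes are independent of $(A_p,U)$. Therefore
$$I(A_p;Z^n)\le I(A_p;\,U_\alpha,\,X_p+U_\beta)+o(n)\le nB-H(U_\beta|U_\alpha)+o(n).$$
So $H(U_\beta|U_\alpha)\le n(h(\beta)-h(\alpha))+o(n)$ for all $\alpha\subseteq\beta$, under one and the same law of $U$.

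The probe $(\emptyset,\alpha)$ gives $H(U_\alpha)\le nh(\alpha)+o(n)$. The probe $(\alpha,G)$ and (12) give $H(U_\alpha)\ge nh(\alpha)-o(n)$. Thus $h$ is a limit of positive multiples of entropic functions, and so is almost entropic. ∎

**Remark 8.3.** For $K=2$, the constant $K^{-K}=1/4$ in Theorem 4.7(c) cannot be increased. Take the sum of two bits modulo $2$ and an achievable pair with $R_1+R_2>1$. Consider schemes satisfying (1) with $\epsilon\to0$ and $n\epsilon\to\infty$. Call a word of sender $k$ light if its probability is at most $2^{-n(R_k-2\epsilon)}$, and let $p_k$ be the probability of a light word.

By Lemma 8.2, detection of sender 1 requires its own word to be light, up to probability $o(1)$. It also requires the word of sender 2 not to be light, because
$$\mathbb E\big[\mathbf 1\{X_2\text{ light}\}\operatorname{tr}\rho_AT_{1,A_1}\big]\le2^{-n(R_2-2\epsilon)}\operatorname{tr}\mathbb ET_{1,A_1}\le2^{n(1-R_1-R_2+3\epsilon)}\to0 .$$
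By symmetry and (1),
$$1-\lambda_1-\lambda_2\le\min\{p_1(1-p_2),\ p_2(1-p_1)\}+o(1)\le1/4+o(1).$$
So the region of this channel is $C(W)$ whenever $\lambda_1+\lambda_2<3/4$. For $1/4<\lambda_2\le1/2$ and $\lambda_1=1-2\lambda_2$, the formula of Theorem 4.7(c) would give the whole square.
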